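# A Tighter Outer Bound for Lossy Source Coding with Broadcast Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender describes a source to two receivers over a common noiseless link, while a helper sends them a correlated source over a degraded broadcast channel. We prove an outer bound on the rate–distortion–bandwidth (RDB) region that implies the inequalities of Chen, Boche and Geitz and is strictly tighter in binary and Gaussian examples. For finite alphabets, when the weak receiver recovers a function of the source and the strong receiver recovers the whole source, the bound is tight within a bandwidth factor $2-C_Z/C_Y$, where $C_Z\le C_Y$ are the receivers' capacities. This factor is the exact worst-case cost of separation. For a binary symmetric family with matched bandwidth, in which the weak receiver recovers one source component losslessly, a hybrid scheme attains the bound. For scalar jointly Gaussian sources under squared error, the bound is tight within one bit.

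## I. Introduction

Source coding and channel coding can be designed separately without loss on a point-to-point link, but not on a broadcast channel. The standard converses for broadcasting a source introduce an auxiliary remote source. The method was used by Reznic, Feder and Zamir [2] and developed in [3]–[6].

Chen, Boche and Geitz [1] studied a distributed version of the problem. A sender observes $S$ and has a noiseless link to both receivers. A helper observes a correlated source $T$ and uses a degraded broadcast channel. Their Theorem 1 is an outer bound for arbitrary joint source-channel codes. For two receivers, they show that it is tight when $T=S$ and the weak receiver recovers a function of $S$ losslessly. Their two-receiver characterization for $T\ne S$ assumes a separation-based helper.

This paper tightens that outer bound and obtains the following results for $T\neq S$, with no restriction on the code.

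- For finite alphabets and lossless recovery of $\psi(S)$ and $S$, the bound is tight within a bandwidth factor $2-C_Z/C_Y$. It is exact if the weak channel is deterministic (Theorem 2).
- For a binary symmetric family with matched bandwidth and a lossless weak receiver, it is exact (Theorem 3). Separation and uncoded transmission can both be strictly suboptimal there.
- For scalar Gaussian sources under squared error, it is tight within one bit at every bandwidth (Theorem 4). On the Gaussian channel with matched bandwidth, it gives the least distortion of the strong receiver when the weak receiver is served at its minimum rate (Theorem 5).

The general RDB region remains open.

Several ingredients are borrowed. A remote source correlated with all the encoders' observations appears in Wagner and Anantharam [7]. For a single encoder, Yu, Li and Li [5] compare conditional informations at each receiver, and Kochman, Ordentlich and Polyanskiy [6] combine a remote source with an information-bottleneck function. Our use of the entropy power inequality follows Oohama [8], and the constant-gap argument is modelled on [3]. Superimposing digital and analog signals is also a known technique [9], [10].

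*Notation.* Logarithms are binary and $[x]^+=\max\{x,0\}$. The binary entropy is $h$, differential entropy is $\mathsf h$, and $p\star q=p(1-q)+q(1-p)$.

## II. Definitions

The pairs $(S_i,T_i)$ are i.i.d., and either finite or jointly Gaussian. The memoryless channel $P_{Y|X}P_{Z|Y}$ is finite, or Gaussian with an expected average power constraint that all inputs below obey. The weak receiver observes $Z$ and the strong receiver observes $Y$. Their capacities are $0<C_Z\le C_Y$.

The capacity region $\mathcal C$ is the closure of the set of nonnegative pairs with $r_1\le I(W;Z)$ and $r_2\le I(X;Y|W)$ for some chain $W-X-Y-Z$. It is convex, and moving rate from $r_1$ to $r_2$ keeps a pair in $\mathcal C$ [11, Ch. 5].

**Definition 1.** A code consists of a message $M=f_1(S^n)\in\mathcal M$, a channel input $X^l=f_2(T^n)$, and reconstructions $\hat S_1^n(M,Z^l)$ and $\hat S_2^n(M,Y^l)$. The RDB region $\mathcal R$ is the closure of the set of $(R,D_1,D_2,\rho)$ for which some code has
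$$\log|\mathcal M|\le nR,\qquad l\le\rho n,\qquad \frac1n\sum_{i=1}^n\mathbb E\,d_k(S_i,\hat S_{k,i})\le D_k,\quad k=1,2.$$
The region $\mathcal R_{Se}\subseteq\mathcal R$ is defined in the same way for separation-based helpers. Such a helper compresses $T^n$ into a common and a private message and sends them reliably.

**Definition 2.** For a fixed $P_{U|T}$, consider the quadruples with $R\geq0$ for which there are chains $(S,U)-T-V_2-V_1$ and $W-X-Y-Z$, and reconstructions meeting $D_1,D_2$, such that
$$
\begin{aligned}
R&\ge I(\hat S_1;U)-I(U;V_1)+I(\hat S_1,\hat S_2;S|U)-I(V_2;S|U),\\
R&\ge I(\hat S_1;U)-I(U;V_1),\\
I(U;V_1)&\le\rho I(W;Z),\\
I(U;V_1)+I(T;V_2|U)&\le\rho I(W;Z)+\rho I(X;Y|W).
\end{aligned}\tag{1}
$$
Let $\mathcal R^{CBG}$ be the intersection over $P_{U|T}$ of the closures of these sets.

This is the outer bound of [1, Theorem 1]. That theorem writes the law of the reconstructions as $P_{\hat S_1|SV_1}P_{\hat S_2|SV_2}$. Its proof derives no such conditional independence, so we do not impose it. Our examples of strict improvement satisfy the product form as well.

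In the *deterministic distortion problem* all alphabets are finite, $A=\psi(S)$, and $d_1,d_2$ are the Hamming distortions for $A$ and $S$, respectively. We use two results on separation.

**Fact 1** ([1, Theorem 2]). Fix $P_{ST}P_{U_1U_2|S}P_{V_2|T}P_{V_1|V_2}$ such that functions of $(U_1,V_1)$ and of $(U_1,U_2,V_2)$ meet $D_1$ and $D_2$. Then $(R,D_1,D_2,\rho)\in\mathcal R_{Se}$ if
$$R\ge I(U_1;S|V_1)+I(U_2;S|U_1,V_2),\qquad \big(I(T;V_1),\,I(T;V_2|U_1,V_1)\big)\in\rho\,\mathcal C .$$
The scheme consists of successive Wyner–Ziv codes and extends to Gaussian test channels by the usual quantization argument [11].

**Fact 2** ([1, Corollary 2]). In the deterministic distortion problem, $(R,0,0,\rho)\in\mathcal R_{Se}$ if and only if some chain $S-T-V_2-V_1$ satisfies
$$R\ge H(A|V_1)+H(S|A,V_2),\qquad (r_1,r_2):=\big(I(T;V_1),\,I(T;V_2|A,V_1)\big)\in\rho\,\mathcal C.$$

## III. Main Results

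In the new bound, $V_1,V_2$ represent the channel outputs and $J_1,J_2$ represent the sender's message.

**Definition 3.** For a fixed $P_{U|ST}$, consider the quadruples for which there are random variables $J_1,J_2,V_1,V_2$ and a chain $W-X-Y-Z$ with the following properties.

- $J_1$ is a function of $J_2$, and $V_1$ is a function of $V_2$. They are finite if the sources, the channel and $U$ are finite.
- The chains $U-(S,T)-(J_2,V_2)$, $\ (T,U)-S-J_2$ and $(S,U)-T-V_2$ hold.
- For $k=1,2$, some function $\hat S_k$ of $(J_k,V_k)$ has $\mathbb E\,d_k(S,\hat S_k)\le D_k$.
- The following constraints hold:

$$R\ge I(U;J_1|V_1)+I(S,T;J_2|U,V_2),\tag{2}$$
$$I(U;V_1)\le\rho I(W;Z),\qquad I(T;V_2|U)\le\rho I(X;Y|W),\tag{3}$$
$$I(T;V_1|U)\le\rho I(X;Z|W),\tag{4}$$
$$R\ge I(U;J_1)+I(S;J_2|U),\tag{5}$$
$$\big(I(U;V_1|J_1),\,I(S,T;V_2|U,J_2)\big)\in\rho\,\mathcal C.\tag{6}$$

Let $\mathcal R^{out}$ be the intersection over $P_{U|ST}$ of the closures of these sets.

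**Theorem 1.** We have $\mathcal R\subseteq\mathcal R^{out}\subseteq\mathcal R^{CBG}$. There are binary and Gaussian instances in which $\mathcal R^{CBG}\setminus\mathcal R^{out}$ contains a quadruple that is achievable for each receiver taken alone.

The proof is in Section V.

**Remark 1.** The bound differs from (1) in three main ways. First, $U$ may depend on $S$ given $T$, so it can model what the sender tells the weak receiver. Second, (3) and (4) give
$$I(T;V_1)=I(U;V_1)+I(T;V_1|U)\le\rho I(X;Z)\le\rho C_Z.\tag{7}$$
The weak channel is thus charged for everything it conveys about $T$, whereas (1) charges it only for $I(U;V_1)$. Third, (5) and (6) make a similar charge on the noiseless link.

Each application below reduces Definition 3 to non-strict inequalities that are continuous in the quadruple and in finitely many bounded real parameters. Such inequalities pass to the closure along a subsequence, so we omit vanishing slack terms.

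**Theorem 2.** Consider the deterministic distortion problem and put $\kappa=2-C_Z/C_Y$.

1. If $(R,0,0,\rho)\in\mathcal R^{out}$, then $(R,0,0,\kappa\rho)\in\mathcal R_{Se}$.
2. If $Z$ is a function of $X$, then $\mathcal R^{out}$, $\mathcal R$ and $\mathcal R_{Se}$ contain the same quadruples $(R,0,0,\rho)$.
3. For every degraded binary erasure broadcast channel and every $\kappa'<\kappa$, there are a source and a rate with $(R,0,0,1)\in\mathcal R$ and $(R,0,0,\kappa')\notin\mathcal R_{Se}$.

The proof is in Section VI.

We next give a family in which the bound is exact even when separation is suboptimal. Let $T$ be a uniform bit, and let $A$ be its output through a binary symmetric channel BSC$(\alpha)$ with $0<\alpha<1/2$. Let $B$ equal $T$ with probability $\mu\in(0,1]$ and be erased otherwise, with the erasure independent of $(A,T)$. Put $S=(A,B)$.

The channels to $Y$ and $Z$ are BSC$(p_Y)$ and BSC$(p_Z)$ with $0\le p_Y<p_Z<1/2$. Define
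$$r_Z(\beta)=1-h(\beta\star p_Z),\qquad r_Y(\beta)=h(\beta\star p_Y)-h(p_Y),$$
$$E(\beta)=h(\mu)+\mu\,[h(\alpha)-\rho\, r_Y(\beta)]^+ .$$
The weak receiver recovers $A$ with Hamming distortion $D_1=0$. The strong receiver reconstructs $S$ either under logarithmic loss $d_2(s,q)=-\log q(s)$ with any $D_2\ge0$, or under Hamming distortion with $D_2=0$.

**Theorem 3.** In this family, suppose that $\rho=1$, or that $\rho<1$, $\mu=1$ and $D_2=0$. Then membership of $(R,0,D_2,\rho)$ in $\mathcal R$ and membership in $\mathcal R^{out}$ are both equivalent to
$$R\ge\min_{\alpha\le\beta\le1/2}\Big\{1-\rho\, r_Z(\beta)+[E(\beta)-D_2]^+\Big\}.\tag{8}$$

*Sketch of achievability.* The helper sends $T$ plus a codeword of limited weight. The weak receiver treats the codeword as noise. The strong receiver first learns $A$ from the sender and then uses $A$ to decode the codeword. The endpoints $\beta=\alpha$ and $\beta=1/2$ correspond to no codeword and to a codeword of relative weight $1/2$.

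**Corollary 1.** In Theorem 3, let $\rho=\mu=1$, $D_2=0$, $p_Y>0$ and $h(\alpha)+h(p_Y)<1$. Let $\beta_0\in(\alpha,1/2)$ solve $h(\beta_0\star p_Y)=h(\alpha)+h(p_Y)$. The minimum rate is $h(\beta_0\star p_Z)$. The minimum rates under separation and under the uncoded map $X^n=T^n$ are both strictly larger.

The proofs are in Section VII. For example, take $\alpha=p_Z=0.11$ and $p_Y=0.03$.

| Bound or scheme | Rate |
|---|---|
| Lower bound from (1) and the single-receiver converses | $\approx0.713$ |
| New lower bound, attained by the hybrid scheme | $\approx0.795$ |
| Separation | $\ge0.835$ |
| Uncoded helper | $\approx0.841$ |

## IV. Quadratic Gaussian Case

Let $S,T$ be jointly Gaussian with zero means, unit variances and correlation $\nu\in[-1,1]$. Both distortions are squared error, and $0<D_2\le D_1<1$. For $k\in[0,1]$ define the nondecreasing function
$$F_k(r)=-\tfrac12\log\big(1-k+k2^{-2r}\big).$$

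Suppose that $(P,T,U)$ is jointly Gaussian, that $P$ and $T$ have squared correlation $k$ given $U$, and that $(P,U)-T-V$. Then
$$I(P;V|U)\le F_k\big(I(T;V|U)\big),\tag{9}$$
with equality when $V$ is $T$ plus independent Gaussian noise. To see this, write $P=\gamma T+\gamma'U+N$ with $N$ independent of $(T,U,V)$. The conditional entropy power inequality gives
$$2^{2\mathsf h(P|U,V)}\ge\gamma^22^{2\mathsf h(T|U,V)}+2\pi e\operatorname{Var}N.$$
Dividing by $2\pi e\operatorname{Var}(P|U)$ yields (9). Here $U$ may be constant.

**Proposition 1.** Let $(R,D_1,D_2,\rho)\in\mathcal R^{out}$ and $\theta\in(0,1)$. Put $k_1=\nu^2(1-\theta)$ and $k_2=\nu^2\theta/(1-k_1)$. There is a pair $(a,c)\in\rho\,\mathcal C$ with $a\le F_{k_1}(\rho C_Z)$ and
$$R\ge\frac12\log\frac1{\theta+(1-\theta)D_1}-a+\left[\frac12\log\frac{\theta+(1-\theta)D_2}{D_2}-F_{k_2}(c)\right]^+.\tag{10}$$

*Proof.* Take $U=\sqrt{1-\theta}\,S+\sqrt\theta\,N$ with $N$ an independent standard Gaussian. Then $\operatorname{Var}(S|U)=\theta$. The squared correlation of $U$ and $T$ is $k_1$, and that of $S$ and $T$ given $U$ is $k_2$.

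Put $a=I(U;V_1)$ and $c=I(T;V_2|U)$. By (3), $(a,c)\in\rho\,\mathcal C$. By (7) and (9),
$$a\le F_{k_1}(\rho C_Z),\qquad I(S;V_2|U)\le F_{k_2}(c).$$

The noise $N$ is independent of $(S,\hat S_1,\hat S_2)$. Hence $\sqrt{1-\theta}\,\hat S_1$ estimates $U$ with mean squared error at most $\theta+(1-\theta)D_1$. Also, $\hat S_2$ and $U/\sqrt{1-\theta}$ estimate $S$ with orthogonal errors, so a convex combination of them has error at most $(1/D_2+(1-\theta)/\theta)^{-1}$. The Gaussian maximum entropy bound gives
$$I(U;J_1,V_1)\ge\frac12\log\frac1{\theta+(1-\theta)D_1},\qquad I(S;J_2,V_2|U)\ge\frac12\log\frac{\theta+(1-\theta)D_2}{D_2}.\tag{11}$$
The first term of (2) equals $I(U;J_1,V_1)-a$. The second is nonnegative and at least $I(S;J_2,V_2|U)-I(S;V_2|U)$. This proves (10). ∎

**Theorem 4.** For these sources, every channel of Section II and every $\rho$,
$$(R,D_1,D_2,\rho)\in\mathcal R^{out}\ \Longrightarrow\ \big(R+\log(2-D_1),D_1,D_2,\rho\big)\in\mathcal R_{Se}.$$
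Thus the outer bound and separation are each within one bit of the minimum rate.

*Proof.* Apply Proposition 1 with $\theta=D_1$. In Fact 1 take $U_1=U$, which alone meets $D_1$. Choose Gaussian test channels with $I(T;V_1)=a$ and $I(T;V_2|U,V_1)=c$. Then $I(T;V_2|U)\ge c$, and equality in (9) gives
$$I(U;S|V_1)=\tfrac12\log\tfrac1{D_1}-F_{k_1}(a),\qquad \operatorname{Var}(S|U,V_2)\le D_12^{-2F_{k_2}(c)}.$$
With a Gaussian $U_2$, separation therefore achieves the rate
$$R'=\tfrac12\log\tfrac1{D_1}-F_{k_1}(a)+\big[\tfrac12\log\tfrac{D_1}{D_2}-F_{k_2}(c)\big]^+.$$
Comparison with (10) gives $R'-R\le\frac12\log(2-D_1)+a-F_{k_1}(a)$. The constraint $a\le F_{k_1}(\rho C_Z)$ implies $(1-k_1)2^{2a}\le1$. Hence
$$2^{2(a-F_{k_1}(a))}=(1-k_1)2^{2a}+k_1\le1+k_1\le2-D_1.\qquad∎$$

Now let the channel be Gaussian, with unit power and total noise variances $0<\sigma_Y^2<\sigma_Z^2$. Put
$$D_Z=1-\frac{\nu^2}{1+\sigma_Z^2},\qquad D_Y=1-\frac{\nu^2}{1+\sigma_Y^2}.$$

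**Theorem 5.** On this channel let $\rho=1$, $0<|\nu|<1$ and $D_1\le D_Z$. The minimum rate is at least $\frac12\log(D_Z/D_1)$, with equality if and only if
$$\frac1{D_2}-\frac1{D_1}\le\frac1{D_Y}-\frac1{D_Z}.\tag{12}$$
The same statement holds for the minimum rate in $\mathcal R^{out}$.

*Proof.* For achievability, send $X=T$ and use a Wyner–Ziv code for side information $Z$, with test-channel noise of inverse variance $1/D_1-1/D_Z$. Its rate is $\frac12\log(D_Z/D_1)$. As in [12], the strong receiver decodes the same codeword. It attains inverse distortion $1/D_Y+1/D_1-1/D_Z$.

For the converse, take $(a,c)$ from Proposition 1. By the Gaussian capacity region [11, Ch. 5], some $\lambda\in[0,1]$ has
$$a\le\frac12\log\frac{1+\sigma_Z^2}{\lambda+\sigma_Z^2},\qquad c\le\frac12\log\frac{\lambda+\sigma_Y^2}{\sigma_Y^2}.$$
The constraint $a\le F_{k_1}(C_Z)$ is the first inequality at $\lambda=1-k_1$. We may therefore assume $\lambda\ge1-k_1$. Then
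$$a+F_{k_2}(c)\le\Phi(\lambda):=\frac12\log\frac{(1+\sigma_Z^2)(\lambda+\sigma_Y^2)}{(\lambda+\sigma_Z^2)\big((1-k_2)\lambda+\sigma_Y^2\big)},$$
and
$$(2\ln2)\,\Phi'(\lambda)=\frac{k_2\sigma_Y^2}{(\lambda+\sigma_Y^2)\big((1-k_2)\lambda+\sigma_Y^2\big)}-\frac1{\lambda+\sigma_Z^2}\le\frac{k_2}{\lambda+\sigma_Y^2}-\frac1{\lambda+\sigma_Z^2}.$$
The right side is nonpositive when $k_2\le\sigma_Y^2/\sigma_Z^2$. Since $|\nu|<1$, this holds for all small $\theta$, and then $\Phi(\lambda)\le\Phi(1-k_1)$.

Put $\tau=\theta/(1-\theta)$ and note that $(1-k_1)(1-k_2)=1-\nu^2$. Substituting in (10) gives, for all small $\tau>0$,
$$R\ge\frac12\log\frac{D_Z+\tau}{D_1+\tau}+\frac12\log\frac{D_Y(D_2+\tau)}{D_2(D_Y+\tau)}.$$
At $\tau=0$ the right side equals $\frac12\log(D_Z/D_1)$. Its derivative there is a positive multiple of $1/D_Z-1/D_1+1/D_2-1/D_Y$, which is positive when (12) fails. ∎

**Remark 2.** For $D_1<D_Z$, this threshold is discontinuous at $|\nu|=1$. When $T=S$, the sender can quantize $S$ while the helper sends the quantization error uncoded, as in [13]. This attains both single-receiver optima $(D_1,D_2)=2^{-2R}(D_Z,D_Y)$. By Theorem 5, that is impossible whenever $R>0$ and $0<|\nu|<1$.

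Constraints (5) and (6) are useful even when $T=S$.

**Corollary 2.** Let $T=S$, let the channel be any channel of Section II, and let $(R,D_1,D_2,\rho)\in\mathcal R^{out}$ with $D_1\le\Delta:=2^{-2R}$. For every $\tau>0$,
$$\left(\frac12\log\frac{\Delta+\tau}{D_1+\tau},\ \frac12\log\frac{\Delta(D_2+\tau)}{D_2(\Delta+\tau)}\right)\in\rho\,\mathcal C.$$

*Proof.* Use the same $U$, with $\theta=\tau/(1+\tau)$. By (5), $I(S;J_1)\le R$, so (9) gives $I(U;J_1)\le F_{1-\theta}(R)$. Let $(a',c')$ be the pair in (6). From (11) and (5),
$$a'\ge\frac12\log\frac{\Delta+\tau}{D_1+\tau},\qquad a'+c'\ge\frac12\log\frac{\Delta(D_2+\tau)}{D_2(D_1+\tau)}.$$
Move any excess in $a'$ to the second coordinate. ∎

This is the bound of [2], [3] for a source of variance $\Delta$. With the same $U$, (1) gives the last two inequalities with the smaller quantity $\Delta+\Delta\tau$ in place of $\Delta+\tau$.

## V. Proof of Theorem 1

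*The inclusion $\mathcal R\subseteq\mathcal R^{out}$.* Fix a code and write $\Xi_i=(S_i,T_i)$. Generate $U^n$ from $\Xi^n$ memorylessly by $P_{U|ST}$, independently of the channel noise. Let $Q$ be an independent uniform index in $\{1,\dots,n\}$. Put $(S,T,U)=(S_Q,T_Q,U_Q)$ and
$$G_1=(Q,U^{Q-1}),\qquad G_2=(Q,U^{n\setminus Q},\Xi^{Q-1}),$$
$$J_k=(M,G_k),\qquad V_1=(Z^l,G_1),\qquad V_2=(Y^l,Z^l,G_2).$$

The index $Q$, the symbols at the other positions and the channel noise are jointly independent of $(S,T,U)$. Given these, $J_2$ is a function of $S$ and $V_2$ is a function of $T$. This proves the three Markov chains. The symbol $\hat S_{k,Q}$ is a function of $(J_k,V_k)$ and meets $D_k$.

For any collections $K,L$ of the variables $M,Y^l,Z^l$, the chain rule gives
$$I(U^n;K|L)=nI(U;K|L,G_1),\qquad I(\Xi^n;K|U^n,L)=nI(S,T;K|U,L,G_2).\tag{13}$$
Since $G_2$ is independent of $(S,T,U)$, for empty $L$ these equal $nI(U;K,G_1)$ and $nI(S,T;K,G_2|U)$.

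For the sender,
$$
\begin{aligned}
nR\ge H(M|Z^l)&=I(M;U^n|Z^l)+H(M|U^n,Z^l)\\
&\ge I(M;U^n|Z^l)+I(M;\Xi^n|U^n,Y^l,Z^l).
\end{aligned}\tag{14}
$$
By (13), this is (2). Likewise, $nR\ge I(M;U^n)+I(M;\Xi^n|U^n)$ is (5).

For the helper, let $K$ be either $U^n$ or $(U^n,M)$, and put $W_j=(K,Z^{j-1})$. The chain $(K,\Xi^n,Y^{j-1},Z^{j-1})-X_j-Y_j-Z_j$ gives
$$
\begin{aligned}
I(K;Z^l)&\le\sum_{j=1}^l I(W_j;Z_j),\\
I(\Xi^n;Z^l|K)&=\sum_{j=1}^l I(\Xi^n;Z_j|W_j)\le\sum_{j=1}^l I(X_j;Z_j|W_j),\\
I(\Xi^n;Y^l,Z^l|K)&\le\sum_{j=1}^l I(\Xi^n,Y^{j-1};Y_j,Z_j|W_j)\le\sum_{j=1}^l I(X_j;Y_j|W_j).
\end{aligned}
$$
Choose $j$ uniformly and include it in $W$. The three right sides are then at most $lI(W;Z)$, $lI(X;Z|W)$ and $lI(X;Y|W)$.

Take $K=U^n$. By (13), the first and third lines give (3). The second line gives (4), because
$$nI(T;V_1|U)\le nI(S,T;Z^l,G_2|U)=I(\Xi^n;Z^l|U^n).$$
Now take $K=(U^n,M)$. Since $I(U^n;Z^l|M)\le I(K;Z^l)$, the first and third lines give (6).

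*The inclusion $\mathcal R^{out}\subseteq\mathcal R^{CBG}$.* Take $P_{U|ST}=P_{U|T}$. The two terms of (2) are nonnegative, and
$$I(U;J_1|V_1)\ge I(U;\hat S_1)-I(U;V_1),$$
$$I(S,T;J_2|U,V_2)\ge I(S;\hat S_1,\hat S_2|U)-I(S;V_2|U).$$
These give the first two lines of (1). The last two follow from (3).

*Strictness.* We use Theorems 3 and 5 and Corollary 1, whose proofs do not depend on this step. Let $\rho=1$. For any $P_{U|T}$, choose $X=T$, $W=U$, $V_1=Z$ and $V_2=(Y,Z)$. The last two lines of (1) then hold with equality.

For the binary instance, take the setting of Corollary 1 with $\alpha\ge p_Z$. Then $P_{A|T}$ is a degraded version of $P_{Z|T}$, so $I(A;U)\le I(Z;U)$. With $\hat S_1=A$ and $\hat S_2=S$, the second line of (1) holds. The right side of the first line is at most
$$H(S|U,Y)\le H(S|Y)=h(\alpha)+h(p_Y).$$
Hence $\mathcal R^{CBG}$ admits the rate $\max\{h(\alpha\star p_Z),\,h(\alpha)+h(p_Y)\}$. Uncoded transmission and Slepian–Wolf coding serve either receiver alone at this rate. But $\mathcal R^{out}$ requires the rate $h(\beta_0\star p_Z)$, which is larger because $\alpha<\beta_0<1/2$ and $p_Y<p_Z$.

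For the Gaussian instance, take the setting of Theorem 5 with $\nu^2\le1/(1+\sigma_Z^2)$, $R>0$ and $(D_1,D_2)=2^{-2R}(D_Z,D_Y)$. Uncoded transmission and Wyner–Ziv coding serve either receiver alone. The quadruple violates (12), so it is not in $\mathcal R^{out}$.

Here $P_{S|T}$ is a degraded version of $P_{Z|T}$, so $I(U;S)\le I(U;Z)$. Let $S-\hat S_2-\hat S_1$ be the Gaussian successive refinement test channel. The second line of (1) holds, and the right side of the first is at most
$$I(S;\hat S_1,\hat S_2)-I(S;U)-I(S;Y|U)\le\tfrac12\log\tfrac1{D_2}-I(S;Y)=R.$$
So the quadruple lies in $\mathcal R^{CBG}$. Appending the independent test-channel noises to $V_1$ and $V_2$ changes none of these informations and gives the product form mentioned after Definition 2. ∎

## VI. Proof of Theorem 2

Take $U=A$ in (2). Since $D_1=0$, Fano's inequality gives
$$R\ge H(A|V_1)+\big[H(S|A,V_2)-H(S|J_2,V_2)\big]^+.\tag{15}$$
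When $D_2=0$, the last entropy vanishes as well, and (15) is the rate condition of Fact 2. It remains to locate the pair $(r_1,r_2)$ defined there. By (7), $r_1\le\rho I(X;Z)$. By the chain rule, (3) and degradedness,
$$r_1+r_2=I(A;V_1)+I(T;V_2|A)\le\rho I(W;Z)+\rho I(X;Y|W)\le\rho I(X;Y).\tag{16}$$

*Part 1.* These two inequalities give
$$\frac{r_1}{C_Z}+\frac{r_2}{C_Y}=r_1\Big(\frac1{C_Z}-\frac1{C_Y}\Big)+\frac{r_1+r_2}{C_Y}\le\kappa\rho.$$
Time sharing therefore places $(r_1,r_2)$ in $\kappa\rho\,\mathcal C$.

*Part 2.* If $Z$ is a function of $X$, the choice $W=Z$ shows that $\big(I(X;Z),\,I(X;Y)-I(X;Z)\big)\in\mathcal C$. Hence $(r_1,r_2)\in\rho\,\mathcal C$.

*Part 3.* Fix any helper map $T^n\mapsto X^l$ and repeat it on independent blocks. By Slepian–Wolf binning, the rates
$$\tfrac1nH(A^n|Z^l)\qquad\text{and}\qquad\tfrac1nH(S^n|A^n,Y^l)\tag{17}$$
suffice to convey $A$ to both receivers and then $S$ to the strong receiver. The first bin index serves both receivers because $H(A^n|Y^l)\le H(A^n|Z^l)$.

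Let $T$ be a uniform bit. Let $A$ and $B$ reveal $T$ independently, with probabilities $s\in(0,1)$ and
$$\mu=\frac{sC_Z}{C_Y-(1-s)C_Z}\in(0,1],$$
and be erased otherwise. Put $S=(A,B)$. For every chain $S-T-V$,
$$I(A;V)=sI(T;V),\qquad I(B;V|A)=\mu I(T;V|A).$$
By (17), the map $X=T$ achieves, at $\rho=1$,
$$R=H(S)-sC_Z-\mu(1-s)C_Y.$$

Suppose separation achieves this rate with bandwidth $\kappa'$. The erasure capacity region gives $r_1/C_Z+r_2/C_Y\le\kappa'$. Since $I(T;V_2|A)=(1-s)r_1+r_2$, Fact 2 and the choice of $\mu$ give
$$H(S)-R\le sr_1+\mu\big((1-s)r_1+r_2\big)=\mu C_Y\Big(\frac{r_1}{C_Z}+\frac{r_2}{C_Y}\Big)\le\mu C_Y\kappa'.$$
Thus $\kappa'\ge1+(1-s)(1-C_Z/C_Y)$. The right side tends to $\kappa$ as $s\to0$. ∎

## VII. Proof of Theorem 3 and Corollary 1

The sum $r_Z+r_Y$ is strictly increasing on $[0,1/2]$. Indeed, its derivative
$$(1-2p_Y)\,h'(\beta\star p_Y)-(1-2p_Z)\,h'(\beta\star p_Z)$$
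is positive on $(0,1/2)$.

*Converse.* Take $U=A$, so that (15) holds. We have $H(S|J_2,V_2)\le D_2$, by Gibbs' inequality under logarithmic loss and by Fano's inequality in the Hamming case. Also,
$$H(S|A,V_2)=h(\mu)+\mu H(T|A,V_2).$$
By (3) and the capacity region of the binary symmetric broadcast channel [11, Ch. 5], some $\beta\in[0,1/2]$ satisfies
$$I(A;V_1)\le\rho\, r_Z(\beta),\qquad I(T;V_2|A)\le\rho\, r_Y(\beta).\tag{18}$$
Hence $R$ is at least the objective of (8) at this $\beta$. It remains to treat $\beta<\alpha$.

If $\rho=1$, then (7) gives $H(T|V_1)\ge h(p_Z)$. Mrs. Gerber's lemma [11, Ch. 2] states that $H(A|V_1)\ge h\big(\alpha\star h^{-1}(H(T|V_1))\big)$. Thus $I(A;V_1)\le r_Z(\alpha)$, and (18) remains true when $\beta<\alpha$ is replaced by $\alpha$.

If $\rho<1$, $\mu=1$ and $D_2=0$, use $\rho\, r_Y(\alpha)\le h(\alpha)$. On $[0,\alpha]$ the objective then equals $1+h(\alpha)-\rho\big(r_Z(\beta)+r_Y(\beta)\big)$, which is smallest at $\beta=\alpha$.

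*Achievability.* Let $\rho\le1$ and write $\beta=\alpha\star\delta$ with $\delta\in[0,1/2]$. We construct a helper map and apply (17). Use $b$ blocks, each with $m$ source symbols and $m'=\lfloor\rho m\rfloor$ channel uses. Put
$$r=\rho\big(r_Y(\beta)-r_Y(\alpha)\big),\qquad L=h(\alpha)-\rho\, r_Y(\alpha).$$

With relative input weight at most $\delta$, the channel BSC$(\alpha\star p_Y)$ has capacity $r_Y(\beta)-r_Y(\alpha)$. So for any rate below $r$ per source symbol, there are codes $w(\cdot)$ of length $m'$ and weight at most $\delta m'$ with vanishing maximal error probability.

In block $j$, the helper sends the first $m'$ symbols of $T$ plus $w(K_{j-1})$ modulo two. Here $K_0$ is constant, and $K_j$ is a function of the helper's observation in block $j$, specified below. If $r=0$, the zero codeword is used throughout.

Consider the weak receiver. The codeword is independent of the source and noise in the block where it is sent. So at each transmitted position, $A_i\oplus Z_i$ is a codeword bit plus independent Bernoulli$(\alpha\star p_Z)$ noise. The weight constraint and the concavity of $h$ give
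$$H(A^n|Z^l)\le n-l+l\,h(\beta\star p_Z)=n-l\,r_Z(\beta).\tag{19}$$

Consider next the strong receiver once it knows $A^n$. At the transmitted positions, $Y_i\oplus A_i$ is the codeword bit observed through BSC$(\alpha\star p_Y)$. The receiver therefore decodes $K_1,\dots,K_{b-1}$ and removes the codewords. This leaves $\bar Y_i=T_i\oplus X_i\oplus Y_i$, a memoryless BSC$(p_Y)$ observation of $T_i$.

Put $O_i=(A_i,\bar Y_i)$ at the transmitted positions and $O_i=A_i$ elsewhere. The average of $H(T_i|O_i)$ over a block tends to $L$.

Choose $\lambda\in[0,1]$ with $\lambda L<r$, or $\lambda=0$ if $r=0$. In each block except the last, fix a fraction $\lambda$ of the transmitted positions and a fraction $\lambda$ of the others. Let $K_j$ be a Slepian–Wolf index of the symbols $T_i$ at these positions, for side information $O_i$. Any rate above $\lambda L$ suffices, so the index fits in the channel code. Append $T_i$ to $O_i$ at these positions.

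The enlarged sequence $O^n$ can be recovered from $(A^n,Y^l)$ with vanishing error probability. Moreover, $H(S_i|O_i)=h(\mu)+\mu H(T_i|O_i)$. Let $m\to\infty$, then $b\to\infty$, and then let $(1-\lambda)L$ approach $[L-r]^+$. We obtain
$$\frac1n\sum_{i=1}^nH(S_i|O_i)\to E(\beta).$$
By Fano's inequality, $\frac1nH(S^n|A^n,Y^l)$ is asymptotically at most $E(\beta)$. By (17) and (19), the rate $1-\rho\, r_Z(\beta)+E(\beta)$ therefore gives lossless recovery at both receivers.

Under logarithmic loss, the sender may instead send only the first index in (17). The strong receiver then outputs the posterior of $S_i$ at its estimate of $O_i$, mixed with weight $\eta$ of the uniform distribution. If $P_e$ is the probability that this estimate is wrong, the expected loss is at most
$$H(S_i|O_i)+\log\frac1{1-\eta}+P_e\log\frac{|\mathcal S|}\eta.$$
Letting $P_e\to0$ and then $\eta\to0$ achieves $D_2=E(\beta)$ at rate $1-\rho\, r_Z(\beta)$. The same smoothing gives $D_2=0$ at the lossless rate. Time sharing between these two points yields (8). ∎

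*Proof of Corollary 1.* The root $\beta_0$ lies in $(\alpha,1/2)$ because $h(\alpha\star p_Y)<h(\alpha)+h(p_Y)<1$. For $\beta\le\beta_0$, the objective in (8) is $1+h(\alpha)-r_Z(\beta)-r_Y(\beta)$, which is strictly decreasing. For $\beta\ge\beta_0$, it is $h(\beta\star p_Z)$, which is strictly increasing. So $\beta_0$ is the unique minimizer.

If $X^n=T^n$, then (14) with $U=A$ and Fano's inequality give $R\ge H(A|Z)+H(S|A,Y)$. This is the objective at $\beta=\alpha$, so it exceeds the minimum.

Under separation, Fact 2 holds with $r_1\le r_Z(\beta)$ and $r_2\le r_Y(\beta)$ for some $\beta\in[0,1/2]$. Mrs. Gerber's lemma and the identity in (16) give
$$R\ge\max\big\{h(\alpha\star\beta\star p_Z),\ 1+h(\alpha)-r_Z(\beta)-r_Y(\beta)\big\}.$$
The first term exceeds $h(\beta_0\star p_Z)$ for $\beta\ge\beta_0$, and the second does for $\beta<\beta_0$. The maximum is continuous on $[0,1/2]$, so its minimum also exceeds $h(\beta_0\star p_Z)$. ∎
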